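# Optimal tree-like sampling for noisy matrix completion at large rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error with which a matrix with independent Gaussian factors can be completed from a given number of noisy entries. The optimization is over all estimators and all locally tree-like masks, which are the masks underlying the analysis of belief propagation. The matrix size tends to infinity first and the rank second, at a fixed oversampling ratio and a fixed signal-to-noise ratio per entry. For centered noise of finite variance and finite Fisher information, we prove a variational lower bound. If the noise is also log-concave, belief propagation attains the bound on seeded unions of biregular graphs. If it is Gaussian, a retuned message-passing version of alternating least squares suffices. For square matrices under Gaussian noise, the optimum is explicit and has three phases, and regular masks are optimal in only one of them. An example shows that masks with short cycles can beat the bound.

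*Keywords*: matrix completion, belief propagation, sampling design, lower bounds

## 1. Introduction

The accuracy of low-rank matrix completion depends on the estimator and on the mask, that is, the set of observed positions. When the number of observations is a small multiple of the number of degrees of freedom, constant factors decide whether anything can be recovered at all. It is therefore natural to ask for the best accuracy that the two choices allow together.

Most rigorous results do not resolve this regime. The oracle benchmark of [2] is the noise variance divided by the oversampling ratio. It is matched up to constant or logarithmic factors in [3, 4], and with a sharp constant in [5] when the oversampling diverges. Optimal nonadaptive masks for exact recovery were recently determined up to constants in [6]. At bounded oversampling, a replica prediction for uniform sampling was given in [7].

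Okajima and Kabashima [1] examined this regime with Gaussian parameterized belief propagation (GPBP) and with the message-passing version of alternating least squares (ALS-MP) [8, 9]. Their synthetic experiments and population dynamics use random masks with equal row degrees and equal column degrees, which we call biregular. The two algorithms performed almost identically under Gaussian noise, and the authors asked whether a different parameterization of the messages would do better. Their framework applies to any locally tree-like mask, so the same question arises for the choice of mask.

This paper answers both questions in the limit of large rank. We prove a lower bound for all estimators on all locally tree-like masks, and attain it for a class of noise laws that includes the log-concave ones. Under Gaussian noise, no parameterization improves on a retuned ALS-MP run on the optimal mask. That mask is biregular, apart from a small seed, when observations are plentiful. When they are scarce, irregular masks can be much better. To our knowledge, this optimization has not previously been solved, even heuristically.

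Several ingredients have earlier sources. Our equation at a single node has the form of the state evolution in [7]. Related equations are rigorously known for generalized linear models [10] and for dense rank-one models with inhomogeneous noise [11]. Optimizing degrees comes from coding theory [12], and seeding from compressed sensing [13]. Lemma 4 adapts the pinning argument of [14], and Appendix A uses the Gaussianity of random projections [15].

Section 2 states the results. The lower bound is derived in Section 3, and matching masks and algorithms are constructed in Section 4. Section 5 treats Gaussian noise and gives the example with short cycles. Section 6 discusses what remains open.

## 2. The Design Problem

### 2.1. Setting

Let $u_1,\dots,u_N,v_1,\dots,v_M$ be independent standard Gaussian vectors in $\mathbb R^R$. For $(i,j)$ in a mask $\Omega$ fixed in advance, we observe

$$y_{ij}=x_{ij}+z_{ij},\qquad x_{ij}=u_i\cdot v_j/\sqrt R .$$

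The $z_{ij}$ are independent copies of a variable $z$, whose law does not depend on $N,M,R$. Throughout, $z$ has mean zero, finite variance $\Delta$, and an absolutely continuous density $p$ with finite Fisher information. In particular, $p$ is bounded and continuous.

Let $p_s$ be the density of $z+\sqrt s\,g$, where $g$ is an independent standard normal variable. Write $\psi_s=-p_s'/p_s$ and $\psi=\psi_0$. The Fisher information $I(s)=\int\psi_s^2p_s$ is positive and nonincreasing, and it is continuous for $s>0$.

The *error* of an estimator is $(NM)^{-1}\sum_{i,j}\mathbb E(\hat x_{ij}-x_{ij})^2$. This is the mean square of the normalized RMSE of [1], whose noise variance is $\sigma^2=R\Delta$.

Put $n=N+M$, and let $n\to\infty$ with $N/n\to\alpha\in(0,1)$ and $\alpha'=1-\alpha$. We regard a mask as a bipartite graph. A sequence of masks is *locally tree-like* if its maximum degree is $n^{o(1)}$ and, for each fixed length, all cycles up to that length can be destroyed by deleting $o(n)$ edges. Typical random biregular masks and typical uniform samples of $O(n)$ entries have this property.

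Let $\mathcal E_R(\kappa)$ be the infimum of the lower limit of the error, over all estimators and all locally tree-like sequences with

$$|\Omega|\le\kappa Rn .$$

Thus $\kappa>0$ is the oversampling ratio.

### 2.2. Results

For $q,q'\in[0,1]$, define the continuous function

$$\Psi(q,q')=q'(1-q)\,I(1-qq').$$

A *design* is a finitely supported positive measure $\mu$ on $(0,1]^2$ such that

$$\int d\mu\le\kappa,\qquad \int\frac{\Psi(q,q')}{q}\,d\mu\le\alpha,\qquad \int\frac{\Psi(q',q)}{q'}\,d\mu\le\alpha' . \tag{1}$$

An atom $(q,q')$ will represent a biregular block whose row and column vectors are estimated with overlaps $q$ and $q'$. The three constraints count entries, rows and columns. Set

$$a=\int\Psi(q,q')\,d\mu,\qquad a'=\int\Psi(q',q)\,d\mu,\qquad Q(\kappa)=\sup_\mu\frac{aa'}{\alpha\alpha'} . \tag{2}$$

**Theorem 1.**

(a) We have $\liminf_{R\to\infty}\mathcal E_R(\kappa)\ge1-Q(\kappa)$.

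(b) If $sI(s)$ is nondecreasing on $(0,1]$, then $\lim_{R\to\infty}\mathcal E_R(\kappa)=1-Q(\kappa)$. This value is approached by a spectral estimate of a seed, followed by a number of belief propagation (BP) iterations that is independent of $n$ and $R$.

(c) For Gaussian noise, BP in (b) can be replaced by ALS-MP with the regularization and projection specified in (8).

The condition in (b) holds for log-concave $p$. Indeed, put $\gamma=1/s$ and $\mathsf V=\operatorname{Var}(z\mid z+\sqrt s g)$. Then $sI(s)=1-\gamma\,\mathbb E\mathsf V$ and $d\,\mathbb E\mathsf V/d\gamma=-\mathbb E\mathsf V^2$ [16], while $\gamma\mathsf V\le1$ by the Brascamp–Lieb inequality.

Since $sI(s)$ is the Fisher information of $z/\sqrt s+g$, the condition also holds for self-decomposable noise. An example is Student's $t$ law with more than two degrees of freedom [17].

**Theorem 2.** Let the noise be Gaussian with variance $\Delta>0$, and put $\theta=\sqrt{2\Delta/(1+\Delta)}$.

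(a) If $\alpha=1/2$, then $Q(\kappa)=q^2$, where $q\in(0,1)$ is the unique solution of

$$\kappa=\begin{cases} q+\dfrac{\Delta q}{1-q}, & q\le\dfrac1{1+\theta},\\[3mm] \dfrac{1+\Delta}{2}\big[(3+2\theta)q-1\big], & \dfrac1{1+\theta}\le q\le\dfrac2{2+\theta},\\[3mm] \dfrac{1+q}2+\dfrac{\Delta}{2(1-q)}, & q\ge\dfrac2{2+\theta}.\end{cases} \tag{3}$$

(b) If $N=M$ and $\kappa<(1+\Delta)(4+3\theta)/(4+2\theta)$, then locally tree-like regular masks of degree $\lfloor2\kappa R\rfloor$ have limiting error strictly above $1-Q(\kappa)$, whatever the estimator.

(c) For any $\alpha$, if $\kappa\ge1+\Delta+\frac12\sqrt{\Delta(1+\Delta)}$, then $Q(\kappa)$ is attained by a single atom with equality throughout (1). Hence seeded biregular masks are optimal.

The three lines of (3) correspond to different masks. In the first, almost all entries join an ordinary node to one of a vanishing fraction of high-degree nodes. In the second, there are two rectangular biregular blocks with transposed shapes. In the third, the mask is regular. For $\Delta=0.1$, the limiting errors are as follows.

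| $\kappa$ | 0.55 | 0.75 | 1 | 1.5 |
|---|---|---|---|---|
| Seeded regular mask | 1.000 | 0.880 | 0.532 | 0.175 |
| Optimal tree-like mask | 0.785 | 0.640 | 0.465 | 0.175 |

Theorem 1 also limits the benefit of non-Gaussian noise. Stam's inequality gives $I(s)\le\tilde I(s):=1/(s+1/I(0))$. Multiplying a design for $I$ by $I/\tilde I$ yields a design for $\tilde I$ with the same $a$ and $a'$. Thus the Gaussian optimum at variance $1/I(0)$ is a lower bound for GPBP and for every other robust method.

The restriction on the mask cannot be removed.

**Proposition 3.** Let $N=M$, let the noise be Gaussian with $\Delta<1/3$, and let $\kappa$ be sufficiently small. There are masks with short cycles and $|\Omega|\le\kappa Rn$ on which an estimator has error strictly below $1-Q(\kappa)$ in the same double limit.

## 3. Derivation of the Lower Bound

### 3.1. The equation at one node

A *source* is a pair $(w,\mathcal F)$, where $w$ is a standard Gaussian vector in $\mathbb R^R$ and $\mathcal F$ is a $\sigma$-field. We require the joint law of $w$ and its conditional distribution given $\mathcal F$ to be invariant under $O(R)$. Write

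$$\hat w=\mathbb E[w\mid\mathcal F],\qquad C=\operatorname{Cov}(w\mid\mathcal F),\qquad q=\min(1,|\hat w|^2/R).$$

We call the random variable $q$ the *overlap*. Jensen's inequality gives

$$0\le\mathbb E|\hat w|^2/R-\mathbb Eq\le\mathbb E(|w|^2/R-1)_+\le\sqrt{2/R}. \tag{4}$$

Let $L=\lceil\sqrt R\rceil$. A source is *admissible* if $\mathbb E\|C\|\le R\sqrt{2(1+\Delta)/L}$, where $\|\cdot\|$ is the operator norm. A fully revealed vector is admissible.

To *pin* a source, draw $\ell$ uniformly from $\{0,\dots,L-1\}$. Then add to $\mathcal F$ the number $\ell$ and $\ell$ pairs $(g,\,w\cdot g/\sqrt R+z)$, each with a fresh standard Gaussian vector $g$ and fresh noise.

**Lemma 4.** A pinned source is admissible.

*Proof.* Let $C_\ell$ be the conditional covariance after $\ell$ pairs. Using the next pair through the best linear predictor, and then the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\operatorname{tr}C_\ell-\mathbb E\operatorname{tr}C_{\ell+1}\ge\mathbb E\frac{|C_\ell g|^2}{g\cdot C_\ell g+R\Delta}\ge\frac{(\mathbb E|C_\ell g|)^2}{R(1+\Delta)}\ge\frac{2(\mathbb E\|C_\ell\|)^2}{\pi R(1+\Delta)}.$$

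The left sides sum to at most $R$. Averaging over $\ell$ proves the claim. ∎

The next lemma evaluates the contribution of one observation. It is proved in Appendix A.

**Lemma 5.** Let $(u,\mathcal F)$ and $(v,\mathcal G)$ be independent sources with overlaps $q$ and $q'$, and let $y=u\cdot v/\sqrt R+z$. Let $\hat u^+$ and $q^+$ be the conditional mean and overlap of $u$ given $(\mathcal F,\mathcal G,y)$, and put $S=\hat u^+\cdot v/\sqrt R$.

Then $\mathbb ES^2$ is bounded by a constant depending only on $p$. Moreover, for each continuous $f$ on $[0,1]$, uniformly over pairs of admissible sources as $R\to\infty$,

$$\mathbb E|q^+-q|\to0,\qquad \mathbb E[f(q^+)\psi(z)S]-\mathbb E[f(q)\Psi(q,q')]\to0. \tag{5}$$

Now consider a standard Gaussian vector $u$ with $k$ neighbors. These are admissible sources $(v_l,\mathcal G_l)$ with overlaps $q'_l$, independent of $u$ and of each other. The data consist of all the $\mathcal G_l$, the observations $y_l=u\cdot v_l/\sqrt R+z_l$, and a pinning of $u$. Let $q$ be the overlap of $u$ given these data. Let $q_{-l}$ be its overlap when $(\mathcal G_l,y_l)$ is omitted.

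**Lemma 6.** For each continuous $f$ there is $\epsilon_R\to0$, independent of $k$ and of the sources, such that

$$\Big|\mathbb E[qf(q)]-\frac1R\sum_{l=1}^k\mathbb E\big[f(q_{-l})\Psi(q_{-l},q'_l)\big]\Big|\le\epsilon_R\Big(1+\frac kR\Big).$$

*Proof.* The posterior of $u$ is an equivariant function of the observations, the pinning vectors and the posteriors of the $v_l$. Thus $u$, with or without one neighbor, is a source. It is admissible by Lemma 4.

Condition on $\ell$, and list the pinning pairs as further neighbors. Given the data and all the $v_l$, the density of $u$ is proportional to $e^{-|u|^2/2}\prod_lp(y_l-u\cdot v_l/\sqrt R)$. Its gradient integrates to zero. Hence $u-\sum_l\psi(z_l)v_l/\sqrt R$ has conditional mean zero. Taking the inner product with $f(q)\hat u/R$ gives

$$\mathbb E\Big[f(q)\frac{|\hat u|^2}R\Big]=\frac1R\,\mathbb E\sum_{l=1}^{k+\ell}f(q)\,\psi(z_l)\frac{\hat u\cdot v_l}{\sqrt R}.$$

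The pinning terms contribute $O(L/R)$ by the bound on $\mathbb ES^2$. Apply (5) to the other terms and (4) to the left side. ∎

### 3.2. Summation over the mask

We now prove Theorem 1(a). Here $o(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $R\to\infty$, uniformly in the choice of mask sequence.

Delete $o(n)$ edges so that the girth exceeds $2R+2$. Reveal the vectors at their endpoints, and call these nodes *known*. Pin every other node. The additional information can only reduce the optimal error.

Write $w_i$ for the vector at a node $i$ on either side. For a directed edge $i\to j$ and $0\le T\le R$, define $\mathcal F^T_{i\to j}$ recursively. If $T=0$ or $i$ is known, it is generated by $w_i$. Otherwise it is generated by the pinning at $i$ and by $(y_{il},\mathcal F^{T-1}_{l\to i})$ for all neighbors $l\ne j$. Define $\mathcal F_i^T$ in the same way using all neighbors.

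These are admissible sources, with means $\hat w^T_{i\to j},\hat w_i^T$ and overlaps $q^T_{i\to j},q^T_i$. The girth assumption ensures that the sources entering a node are independent.

Suppose that row $i$ and column $j$ are at distance greater than $2R+2$, as all but a vanishing fraction of pairs are. Their two trees are independent. Each is separated from all other observations by revealed vectors. Since $\mathbb E\hat w\hat w^{\mathsf T}$ is a multiple of the identity, every estimator satisfies

$$\mathbb E(\hat x_{ij}-x_{ij})^2\ge1-\frac{\mathbb E(\hat w_i^T\cdot\hat w_j^T)^2}{R}=1-\frac{\mathbb E|\hat w_i^T|^2}R\,\frac{\mathbb E|\hat w_j^T|^2}R .$$

Let $\bar q$ and $\bar q'$ be the averages of $\mathbb Eq_i^T$ over rows and columns. By (4),

$$\text{error}\ge1-\bar q\bar q'-o(1). \tag{6}$$

We next choose $T$. The Markov property gives $\mathbb E[\hat w^{T-1}_{i\to j}\mid\mathcal F^T_{i\to j}]=\hat w^T_{i\to j}$, and therefore

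$$\sum_{T=1}^R\mathbb E|\hat w^{T-1}_{i\to j}-\hat w^T_{i\to j}|^2\le R.$$

For some $T\ge1$, the summand has average at most one over the directed edges. For this $T$, the average of $\mathbb E|q^{T-1}_{i\to j}-q^T_{i\to j}|$ is at most $2/\sqrt R$.

Let $\mu$ be $(Rn)^{-1}$ times the sum, over edges $(i,j)$, of the law of $(q^T_{i\to j},q^T_{j\to i})$. Its mass is at most $\kappa$. Sum Lemma 6 over the rows that are not known, and use uniform continuity to replace $q^{T-1}_{j\to i}$ by $q^T_{j\to i}$. This gives

$$\frac1n\sum_{\text{rows }i}\mathbb E[q_i^Tf(q_i^T)]=\int f(q)\Psi(q,q')\,d\mu+o(1). \tag{7}$$

Known rows do not affect (7). There are $o(n)$ of them, and each of their edges has $\mathbb E\Psi\le I(0)\sqrt{2/R}$.

Fix $\tau\in(0,1)$. The choices $f=1$ and $f(q)=1/\max(q,\tau)$ yield

$$\int\Psi(q,q')\,d\mu=\alpha\bar q+o(1),\qquad \int\frac{\Psi(q,q')}{\max(q,\tau)}\,d\mu\le\alpha+o(1).$$

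The corresponding relations hold for columns.

Now restrict $\mu$ to $[\tau,1]^2$. By the second relation, the region $q<\tau$ contributes at most $\tau+o(1)$ to the first integral. The region $q'<\tau$ contributes at most $\tau\kappa I(0)$. After multiplication by $1-o(1)$, the restricted measure satisfies (1). By Carathéodory's theorem, some finitely supported measure has the same five integrals in (1) and (2).

Consequently $\bar q\bar q'\le Q(\kappa)+O(\tau)+o(1)$. Inserting this into (6) and letting $\tau\to0$ proves Theorem 1(a). ∎

## 4. Construction of Optimal Masks

### 4.1. BP on a biregular tree

Assume that $sI(s)$ is nondecreasing. For $q'\in(0,1]$ and $s=1-qq'$, the function

$$\frac{\Psi(q,q')}q=\frac{q'(1-q)}{q(1-qq')}\,sI(s)$$

decreases strictly from $\infty$ to $0$ as $q$ runs over $(0,1)$. Also, $\Psi$ is nondecreasing in $q'$. For $\rho>0$, the equation $q=\rho\Psi(q,q')$ thus has a unique solution $F_\rho(q')$ in $[0,1]$, and this solution lies in $(0,1)$. With $F_\rho(0)=0$, the function $F_\rho$ is continuous and nondecreasing.

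**Lemma 7.** In Lemma 6, suppose that $k/R\to\rho$, and that the sources are identically distributed with overlaps converging in probability to a constant $q'>0$. Then $q\to F_\rho(q')$ in probability.

*Proof.* By Lemma 6 and the first part of (5), every subsequential limit law of $q$ satisfies $\mathbb E[f(q)(q-\rho\Psi(q,q'))]=0$ for all continuous $f$. It is therefore concentrated at $F_\rho(q')$. ∎

On a tree with degrees $\lfloor\rho R\rfloor$ and $\lfloor\rho'R\rfloor$, the limiting overlaps consequently evolve by

$$\Phi(q,q')=(F_\rho(q'),F_{\rho'}(q)).$$

**Lemma 8.** The map $\Phi$ has at most one fixed point in $(0,1)^2$. If it has one, the iterates from any point of $(0,1]^2$ have lower limit at least that point in each coordinate.

*Proof.* Put $e=1-q$ and $e'=1-q'$. Every positive fixed point lies on the curve $\rho e/q^2=\rho'e'/q'^2$, which increases from $(0,0)$ to $(1,1)$. On this curve,

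$$\frac{\rho\Psi(q,q')}q=\frac{\rho'\Psi(q',q)}{q'}=\frac{\sqrt{\rho\rho'}\;sI(s)}{\sqrt{e/e'}+\sqrt{e'/e}-\sqrt{ee'}}=:\Lambda .$$

We may assume $\rho\ge\rho'$, so that $q\ge q'$. The derivative of $\log e$ with respect to $\log(e/q^2)$ is $q/(2-q)$, which increases with $q$. Hence $e/e'\le1$ is nonincreasing along the curve. The denominator of $\Lambda$ therefore increases strictly, while its numerator does not increase. Thus $\Lambda=1$ holds at no more than one point.

Before that point $\Lambda>1$, so $\Phi$ increases both coordinates. The iterates from such a point increase to the unique positive fixed point. Every positive starting point dominates one of these points, and $\Phi$ is monotone. ∎

### 4.2. Relation to ALS-MP

For Gaussian noise, vector messages produce the same recursion. Suppose that the pairs $(v_l,\hat v_l)$, $l\le k$, are independent, identically distributed, rotation invariant and independent of $u$, with $k/R\to\rho$. Suppose also that $|\hat v_l|^2/R$ is uniformly integrable, and that both $|\hat v_l|^2/R$ and $v_l\cdot\hat v_l/R$ converge in probability to $q'>0$. Set

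$$\hat u=\Pi\Big[\Big(\lambda\mathbf 1_R+\sum_l\hat v_l\hat v_l^{\mathsf T}\Big)^{-1}\sum_l\sqrt R\,y_l\hat v_l\Big],\qquad \lambda=R(\Delta+1-q'), \tag{8}$$

where $\Pi$ is the projection onto the ball of radius $\sqrt R$. Apart from $\Pi$, this is the ALS-MP update of [1], with $\lambda=\sigma^2$ replaced by $\sigma^2+R(1-q')$.

**Lemma 9.** Both $|\hat u|^2/R$ and $u\cdot\hat u/R$ converge in probability to $F_\rho(q')$.

*Proof.* Write $\hat v_l=b_lv_l+b_l'e_l$, where $e_l$ is a unit vector orthogonal to $v_l$ and $b_l'\ge0$. Then $b_l\to q'$ and $b_l'^2/R\to q'(1-q')$. Given $(v_l,b_l,b_l')$, the direction $e_l$ is uniform.

Multiply $e_l$ by an independent $\chi_{R-1}$ variable, and add an independent standard normal multiple of $v_l/|v_l|$. The result is a standard Gaussian vector $g_l$ independent of $v_l$. The vector $\tilde v_l=q'v_l+\sqrt{q'(1-q')}\,g_l$ is independent of $v_l-\tilde v_l$ and satisfies $\mathbb E|\tilde v_l-\hat v_l|^2=o(R)$.

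Let $\hat D$ and $D$ have rows $\hat v_l/\sqrt R$ and $\tilde v_l/\sqrt R$, and put $\lambda_0=\lambda/R$. Differentiation shows that $D\mapsto(D^{\mathsf T}D+\lambda_0)^{-1}D^{\mathsf T}$ is $5/(4\lambda_0)$-Lipschitz in Frobenius norm. Given all the neighbor vectors, $y$ is centered and its covariance has operator norm $O_P(1)$. Replacing $\hat D$ by $D$ thus changes $\hat u$ by $o_P(\sqrt R)$.

Given $(u,D)$, the vector $y-Du$ has independent normal entries of variance $\Delta+(1-q')|u|^2/R$. Rescaling them to variance $\lambda_0$ also changes $\hat u$ by $o_P(\sqrt R)$. The expression inside $\Pi$ is now the posterior mean in a Gaussian linear model.

By concentration of Gaussian quadratic forms, before projection both quantities in the lemma equal $1-R^{-1}\operatorname{tr}(\mathbf 1_R+D^{\mathsf T}D/\lambda_0)^{-1}+o_P(1)$. By the Marchenko–Pastur law, this converges to the solution $q\in(0,1)$ of

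$$\frac q{1-q}=\frac{\rho q'}{\lambda_0+q'(1-q)}=\frac{\rho q'}{\Delta+1-qq'}.$$

This solution is $F_\rho(q')$. Since it is below one, $\Pi$ is inactive with probability tending to one. ∎

### 4.3. Seeding and assembling the blocks

We prove Theorem 1(b) and (c). Take a design, discard any atom at $(1,1)$, and multiply it by $1-\eta$, where $\eta>0$ is small.

Reserve $h=\lfloor N/(\log N)^4\rfloor$ rows and $h$ columns as *hubs*. Observe each entry between a hub row and a hub column independently with probability $(\log N)^3/h$. This uses $o(n)$ entries. Appendix B estimates the hub vectors from them, up to one common rotation, with average squared error tending to zero in probability.

For each atom $(q,q')$ of mass $m$, use fresh rows and columns as follows.

- If $q,q'<1$, put $\rho=q/\Psi(q,q')$ and $\rho'=q'/\Psi(q',q)$. Take a uniformly random biregular graph with degrees $\lfloor\rho R\rfloor$, $\lfloor\rho'R\rfloor$ and $mRn+o(n)$ edges. The atom is the positive fixed point of the corresponding map $\Phi$.
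- If $q'=1$, put $\rho=q/\Psi(q,1)$. Join each of $\lfloor mn/\rho\rfloor$ rows to $\lfloor\rho R\rfloor$ random hub columns. Here $F_\rho(1)=q$. The case $q=1$ is symmetric.

Finally, join every non-hub node to $\lfloor\varepsilon R\rfloor+L$ further random hubs on the other side, where $\varepsilon=\eta\kappa/2$.

For large $R$, the constraints (1) ensure that the blocks fit and that $|\Omega|\le\kappa Rn$ with probability tending to one. With probability tending to one, the maximum degree is also at most a power of $\log N$. The expected number of cycles of each fixed length is likewise at most a power of $\log N$. Thus the mask is locally tree-like, and almost all neighborhoods of fixed depth are trees.

Suppose first that the hub vectors are known. In a biregular block, initialize each message from $\lfloor\varepsilon R\rfloor$ hub observations, and then perform $T$ iterations. For BP, every node uses its remaining $L$ hub observations to pin itself. Lemma 7, or Lemma 9 for ALS-MP, shows that the final overlaps converge to $\Phi^T(F_\varepsilon(1),F_\varepsilon(1))$. By Lemma 8, for large $T$ they are at least the coordinates of the atom, up to an arbitrarily small loss.

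Nodes in the second type of block are estimated in one step. Hubs and unused nodes are given the final estimate zero. Project all final estimates by $\Pi$, and output $\hat x_{ij}=\hat u_i\cdot\hat v_j/\sqrt R$.

For either algorithm, $u_i\cdot\hat u_i/R$ and $|\hat u_i|^2/R$ have the same limit. For BP, this follows from admissibility. When the trees of $i$ and $j$ are disjoint, independence and rotation invariance give

$$\mathbb E(\hat x_{ij}-x_{ij})^2=1-2\,\frac{\mathbb E\,u_i\cdot\hat u_i}R\,\frac{\mathbb E\,v_j\cdot\hat v_j}R+\frac{\mathbb E|\hat u_i|^2}R\,\frac{\mathbb E|\hat v_j|^2}R .$$

An atom occupies $(1+o(1))\,mn\Psi(q,q')/q$ rows. Averaging over pairs, the limiting error is therefore at most $1-(1-\eta)^2aa'/(\alpha\alpha')$, plus a term that vanishes as $T\to\infty$. Here $a,a'$ refer to the original design.

It remains to substitute the estimated hub vectors. For fixed $R$ and $T$, a typical $\hat x_{ij}$ is one of finitely many bounded functions of finitely many observations and hub vectors. It is unchanged by a common rotation of these vectors. It is also almost surely continuous: for BP it is built from ratios of Gaussian integrals of bounded continuous likelihoods, with almost surely positive denominators.

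The hubs in a tree are chosen at random, independently of the hub block. Their estimation errors thus tend to zero in probability, and the substitution does not change the limit $n\to\infty$.

Some realization of the random mask has both the required structure and at most the average error, up to a vanishing term. Letting $T\to\infty$ and $\eta\to0$, and optimizing the design, completes the proof. ∎

## 5. Gaussian Noise

### 5.1. Solution of the design problem

Now $I(s)=1/(\Delta+s)$. Change variables to

$$t=\frac{1-q}q,\qquad t'=\frac{1-q'}{q'},\qquad d\nu=qq'I(1-qq')\,d\mu .$$

Then $a=\int t\,d\nu$ and $a'=\int t'\,d\nu$. With $W=\int d\nu$ and $P=\int tt'\,d\nu$, the constraints (1) become

$$\Delta W+(1+\Delta)(a+a'+P)\le\kappa,\qquad \int t^2d\nu\le\alpha-a,\qquad \int t'^2d\nu\le\alpha'-a' . \tag{9}$$

Only the Gram matrix of $(1,t,t')$ appears. In particular,

$$\Gamma=\begin{pmatrix}W&a&a'\\ a&\alpha-a&P\\ a'&P&\alpha'-a'\end{pmatrix}$$

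is positive semidefinite and entrywise nonnegative.

Conversely, every such $3\times3$ matrix is a finite sum of matrices $\xi\xi^{\mathsf T}$ with $\xi\ge0$ [18]. A term with $\xi_0>0$ gives an atom at $(t,t')=(\xi_1/\xi_0,\xi_2/\xi_0)$ of $\nu$-mass $\xi_0^2$. Discarding the other terms preserves $W,a,a'$ and does not increase the remaining entries. Hence $Q(\kappa)$ is the maximum of $aa'/(\alpha\alpha')$ over such $\Gamma$, subject to the first inequality in (9).

Let $\alpha=1/2$. Averaging $\Gamma$ with the matrix obtained by exchanging its last two indices preserves feasibility and does not decrease $aa'$. We may therefore write $a=a'=q/2$ and $P=b/2$, so that the objective is $q^2$. The conditions on $\Gamma$ become $0\le b\le1-q$ and $W\ge q^2/(1-q+b)$. The least budget that achieves $q$ is

$$\min_{0\le b\le1-q}\Big\{\frac{\Delta q^2}{1-q+b}+(1+\Delta)\Big(q+\frac b2\Big)\Big\}. \tag{10}$$

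The expression is strictly convex in $b$, and its unconstrained minimum satisfies $1-q+b=\theta q$. Restricting this value to the allowed interval gives the three lines of (3). Their right side is continuous and increases strictly from $0$ to $\infty$. This proves Theorem 2(a). ∎

The optimum is realized by two atoms $(t,t')$ and $(t',t)$ of equal mass. The three phases correspond to $t'=0$, to $0<t'<t$, and to $t'=t$.

### 5.2. Comparison with biregular masks

For Theorem 2(b), apply (6) with a fixed depth $T$. The degrees are bounded at fixed $R$, so almost every tree contains no known node. By Lemma 7, both average overlaps converge to $F_{2\kappa}^T(1)$. As $T\to\infty$, this decreases to the largest fixed point $q_{\rm reg}$ of $F_{2\kappa}$.

If $\kappa\le(1+\Delta)/2$, then $q_{\rm reg}=0$, whereas $Q(\kappa)>0$. Otherwise $q_{\rm reg}$ solves the equation in the third line of (3), which is the value of the expression in (10) at $b=1-q$. The assumed bound on $\kappa$ is equivalent to $q_{\rm reg}<2/(2+\theta)$. There the endpoint $b=1-q$ is not the minimizer, so $q_{\rm reg}^2<Q(\kappa)$. ∎

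For Theorem 2(c), put $\delta=\Delta/(1+\Delta)$. Choose $W,t,t'>0$ such that

$$Wt(1+t)=\alpha,\qquad Wt'(1+t')=\alpha',\qquad W(\delta+t+t'+tt')=\frac\kappa{1+\Delta}.$$

This is possible because, with the first two equations imposed, the left side of the third varies continuously from $\sqrt{\alpha\alpha'}$ to $\infty$ as $W$ runs over $(0,\infty)$. The resulting single atom gives equality throughout (9).

The first two equations imply $W(t+t'+t^2+t'^2)=1$, so $W\le1/(2\sqrt{tt'})$. The hypothesis then gives

$$\frac{\sqrt\delta}2\le\frac\kappa{1+\Delta}-1=W(\delta+tt'-t^2-t'^2)\le\frac{\delta-tt'}{2\sqrt{tt'}}.$$

Hence $tt'\le\frac{3-\sqrt5}2\,\delta<\frac25\delta$.

We claim that there are $\beta,\beta'\ge tt'/2$ satisfying

$$\beta+\beta'=\delta-tt',\qquad t+\beta(2+1/t)=t'+\beta'(2+1/t'). \tag{11}$$

Impose the first equation. At $\beta=tt'/2$ we have $\beta'\ge tt'$, and the left side of the second equation is smaller than the right. At $\beta'=tt'/2$ the inequality is reversed. The claim follows by continuity.

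Since $4\beta\beta'\ge t^2t'^2$, the quadratic function

$$\frac\beta{t^2}(\tilde t-t)^2+(\tilde t-t)(\tilde t'-t')+\frac{\beta'}{t'^2}(\tilde t'-t')^2$$

is nonnegative. Integrate it against any competing design, whose variables and moments carry tildes. Equations (9) and (11) give

$$\big[t+tt'+\beta(2+1/t)\big]\Big(\frac{\tilde a}t+\frac{\tilde a'}{t'}\Big)\le\frac\kappa{1+\Delta}+\frac{\alpha\beta}{t^2}+\frac{\alpha'\beta'}{t'^2}.$$

Equality holds for the single atom, for which $a/t+a'/t'=2W$. Thus $\tilde a/t+\tilde a'/t'\le2W$. The arithmetic–geometric mean inequality yields $\tilde a\tilde a'\le W^2tt'=aa'$. ∎

### 5.3. A mask with short cycles

To prove Proposition 3, let $k=\lfloor2\kappa R/3\rfloor$. Observe $k$ full rows, $k$ full columns, and any $k$-regular bipartite graph on the remaining nodes. This uses at most $3kN\le\kappa Rn$ entries.

For each unobserved $(i,j)$, exactly $3k^2$ paths $i,j',i',j$ in the mask pass through a full row or a full column. Let $Z$ be the sum of $y_{ij'}y_{i'j'}y_{i'j}$ over these paths. Each term has covariance $1/R$ with $x_{ij}$. The expected product of two terms is

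- $(1+\Delta)^3+O(1/R)$ if the paths coincide;
- $(1+\Delta+2/R)/R$ if they share exactly one interior node;
- $1/R^2$ if they share none.

Each path shares an interior node with at most $4k$ others. The best multiple of $Z$ has error $1-(\mathbb E x_{ij}Z)^2/\mathbb EZ^2$, which in the limit is at most

$$1-\frac{\frac43\kappa^2}{(1+\Delta)^3+\frac83(1+\Delta)\kappa+\frac43\kappa^2}.$$

On the other hand, (10) gives $Q(\kappa)\le\kappa^2/(1+\Delta)^2$. If $1+\Delta<4/3$, the fraction above exceeds this for all sufficiently small $\kappa$. ∎

## 6. Conclusion

We obtained a lower bound for matrix completion on all locally tree-like masks in the limit of large rank, and attained it whenever $sI(s)$ is nondecreasing. Under Gaussian noise, a seeded biregular mask with retuned ALS-MP cannot be improved within this class once the oversampling exceeds an explicit threshold. For square matrices with fewer observations, irregular masks do strictly better, by the amount given in (3).

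The results have three limitations. They give no rate of convergence in $R$, so at the rank $R=10$ used in [1] they are only indicative. The Bernoulli–Gaussian noise of [1] has an atom and is not covered; adding independent Gaussian noise of any positive variance brings it under the lower bound, but we do not claim tightness there. Finally, Proposition 3 shows that short cycles can be useful, and the optimum over unrestricted masks remains open.

## Appendix A. Proof of Lemma 5

**The second moment.** Draw $u'$ from the posterior of $u$ given $(\mathcal F,\mathcal G,y)$, conditionally independently of $(u,v)$. Jensen's inequality gives $\mathbb ES^2\le\mathbb E(u'\cdot v)^2/R$.

If $u'$ and $v$ were conditionally independent given only $(\mathcal F,\mathcal G)$, they would be independent standard Gaussian vectors. By data processing, the relative entropy $\mathsf K$ of their actual joint law with respect to this product law is at most the conditional mutual information between $(u,v)$ and $y$ given $(\mathcal F,\mathcal G)$. Bounding the two differential entropies gives

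$$\mathsf K\le\tfrac12\log\big(2\pi e(1+\Delta)\big)+\log\|p\|_\infty .$$

Under the product law, $G=u'\cdot v/|u'|$ is standard normal. The Donsker–Varadhan inequality therefore gives $\mathbb EG^2\le4\mathsf K+2\log2$. Finally,

$$(u'\cdot v)^2/R\le2G^2+(|u'|^2/R-2)_+|v|^2 .$$

The last term has bounded expectation by the Cauchy–Schwarz inequality and the exponential tail of $|u'|^2$. This proves the bound on $\mathbb ES^2$. Since $\psi(z)$ has a fixed law with finite second moment, the variables $\psi(z)S$ are uniformly integrable.

**The Gaussian limit.** It suffices to prove (5) along a subsequence of an arbitrary sequence of admissible pairs. We may thus assume that $(q,q')$ converges in law.

Let $u^0=u,u^1,u^2,\dots$ be conditionally independent samples given $\mathcal F$. Define $v^0=v,v^1,\dots$ similarly given $\mathcal G$, and put $X^{ab}=u^a\cdot v^b/\sqrt R$. For $a\ne b$, admissibility gives

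$$\mathbb E\big[(u^a\cdot u^b-|\hat u|^2)^2\mid\mathcal F\big]=2\hat u\cdot C\hat u+\operatorname{tr}C^2\le2\|C\|\,\mathbb E[|u|^2\mid\mathcal F]=o_P(R^2).$$

For fixed $K$, the matrix $A=(u^a\cdot u^b/R)_{a,b\le K}$ therefore has diagonal entries $1+o_P(1)$ and off-diagonal entries $q+o_P(1)$. The analogous matrix $A'$ for the $v^b$ has the same form with $q'$.

Rotating all the $v^b$ by one independent Haar matrix preserves their joint law with $q'$. Jointly with $(q,q')$, the array $(X^{ab})_{a,b\le K}$ consequently has the law of $A^{1/2}HA'^{1/2}$. Here $H$ is $\sqrt R$ times a $(K+1)\times(K+1)$ corner of an independent Haar matrix. The entries of $H$ converge to independent standard normals. Hence the array converges in law to

$$X^{ab}=\omega+\sqrt{(1-q)q'}\,g_a+\sqrt{q(1-q')}\,g'_b+\sqrt{(1-q)(1-q')}\,g_{ab},\qquad \omega=\sqrt{qq'}\,g,$$

where all the $g$'s are independent standard normals, independent of $(q,q',z)$.

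By Bayes' formula, $S=\mathcal N/\mathcal D$, where

$$\mathcal N=\big\langle X^{10}p(y-X^{11})\big\rangle,\qquad \mathcal D=\big\langle p(y-X^{11})\big\rangle,\qquad y=X^{00}+z,$$

and the brackets average over $(u^1,v^1)$. Replacing either bracket by an average over $K$ samples causes an $L^2$ error of at most $\|p\|_\infty/\sqrt K$, uniformly in $R$. The same bound holds for the limiting array. Thus $(q,q',z,\mathcal N,\mathcal D)$ converges in law to its counterpart for that array.

With $s=1-qq'$, the limit of $\mathcal D$ is $p_s(y-\omega)$, which is almost surely positive. Gaussian integration by parts in $g_1$ shows that the limit of $S$ is

$$S_\infty=\omega+\sqrt{q(1-q')}\,g'_0+(1-q)q'\,\psi_s(y-\omega),$$

where the last term is zero if $s=0$.

**Evaluation.** Given $(q,q')$, the variable $y-\omega$ is the sum of $z$ and an independent normal variable of variance $s$. Therefore $\mathbb E[\psi(z)\mid y-\omega,q,q']=\psi_s(y-\omega)$. Together with $\mathbb E\psi(z)=0$, this gives

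$$\mathbb E[\psi(z)S_\infty\mid q,q']=(1-q)q'I(s)=\Psi(q,q').$$

Bayes' formula also gives $|\hat u^+-\hat u|\le\|p\|_\infty\|C\|^{1/2}/\mathcal D=o_P(\sqrt R)$. Hence $\mathbb E|q^+-q|\to0$, and uniform integrability yields the second part of (5). ∎

## Appendix B. Estimation of the hub vectors

Here $R$ is fixed. Let $X_H=U_HV_H^{\mathsf T}/\sqrt R$ be the $h\times h$ hub block. Form $\hat Y$ by clipping its observed entries to $[-\sqrt{\log N},\sqrt{\log N}]$, dividing them by the sampling probability, and setting the other entries to zero.

Since $z$ is centered and $y$ has finite variance, the conditional mean $\bar Y$ of $\hat Y$ given the factors satisfies $\mathbb E\|\bar Y-X_H\|_F^2=o(h^2)$.

The matrix Bernstein inequality [19] states that an $h\times h$ matrix with independent centered entries, bounded by $B$ and with variances at most $v$, has expected norm $O(\sqrt{hv\log h}+B\log h)$. For $\hat Y-\bar Y$, conditionally on the factors, we may take $B=2h(\log N)^{-5/2}$ and $v=h(\log N)^{-2}$. It follows that $\|\hat Y-X_H\|=o_P(h)$.

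By the law of large numbers, $U_H/\sqrt h$ and $V_H/\sqrt h$ are within $o_P(1)$ of matrices $U_0$ and $V_0$ with orthonormal columns. Let $\tilde U$ and $\tilde V$ contain the $R$ leading pairs of singular vectors of $\hat Y$. Weyl's inequality gives

$$\|\tilde U\tilde V^{\mathsf T}-U_0V_0^{\mathsf T}\|=o_P(1).$$

Multiplying by $\tilde V$ shows that $\tilde U=U_0V_0^{\mathsf T}\tilde V+o_P(1)$. Hence $V_0^{\mathsf T}\tilde V$ is within $o_P(1)$ of an orthogonal matrix $O$. It follows that $\tilde U=U_0O+o_P(1)$ and $\tilde V=V_0O+o_P(1)$. These relations also hold in Frobenius norm, because $R$ is fixed. The rows of $\sqrt h\,\tilde U$ and $\sqrt h\,\tilde V$ are the required estimates. ∎
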